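\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ust}{^{\star}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\te}{\theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Regret Bound for\\
Multi-Armed Bandits with Dependent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dependent arms model of Singh, Liu, Sun and Shroff, the arms of a
bandit are partitioned into $K$ clusters, each governed by one unknown
parameter. Their main theorem bounds the regret of the algorithm UCB-D by an
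explicit quantity of order $K\log T$. We give a short, self-contained proof
for the same algorithm, the whole range of its tuning parameter, and the same
coefficient of $\log T$. The error of the maximum likelihood estimate is
bounded by the area between the empirical and true distribution functions,
and one potential function controls this area under any sampling rule. This
replaces Rademacher averages, chaining, covering numbers and a union bound
over allocations. Our bound contains an additive constant that the original
statement omits, and we show that the statement is false without one.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a decision maker repeatedly plays one of $M$
arms whose reward distributions are unknown. When the arms are unrelated,
each has to be explored separately, and the regret after $T$ rounds is of
order $M\log T$ \citep{lai}. When several arms depend on a common parameter,
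a reward from any one of them is informative about all of them.

\citet{singh} study $K$ such clusters of arms. Their algorithm, UCB-D,
computes a maximum likelihood estimate (MLE) for each cluster, surrounds it
with a Kullback--Leibler (KL) confidence ball, and plays optimistically.
Their Theorem~6.1 bounds its regret by $O(K\log T)$. The difficult step is to
show that the balls contain the true parameters, since the MLE pools rewards
from arms that were chosen adaptively.

We simplify this step by working on the reward axis instead of the parameter
set. The tuning of UCB-D already involves a Lipschitz constant with respect
to the rewards. Because rewards are real numbers, one integration by parts
then controls all the log-likelihood ratios at once.

\subsection{Existing Works}
\emph{Bandits with Clustered Arms}: Related cluster models appear in
\citet{pandey}, \citet{wang} and \citet{gore}. The only analysis of UCB-D
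that we know is that of its authors. It bounds the mean of an empirical
process indexed by the parameter, using Rademacher symmetrization, chaining
and a volume estimate. It then applies the inequality of \citet{kontorovich}
and takes a union bound over all vectors of play counts. The work was later
published as \citet{singhj}; our comments and statement numbers refer only to
the 2020 preprint. We keep two of its steps and prove them again: the
comparison of the likelihoods at the MLE and at the true parameter, and the
count of sub-optimal plays, which goes back to \citet{auer}.

\emph{Empirical Measures on the Line}: The area between two distribution
functions is their Wasserstein-1 distance. Its use for controlling all
Lipschitz losses simultaneously is standard \citep[see][]{kuhn}, and
\citet{prashanth} apply it to risk-sensitive bandits. For independent
samples, its mean is governed by $\int\sqrt{F(1-F)}$
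\citep{delbarrio,bobkov}, and deviation bounds are given by \citet{boissard}.
We need a version for several adaptively sampled arms, with constants good
enough for the original tuning.

\emph{Martingale Methods}: Our potential function is a smoothed $L^1$ norm,
in the spirit of the treatment of martingales in smooth spaces by
\citet{pinelis}. The one-variable estimate in Lemma~\ref{lem:facts}(b) is
taken from the proof of Theorem~1 of \citet{kontorovich}.

\subsection{Our Contributions}
\begin{itemize}
\item We prove a concentration bound for the MLE that holds under every
policy and does not involve the dimension or diameter of the parameter set
(Theorem~\ref{th:conc}).
\item We deduce the regret bound (Theorem~\ref{th:main}). The whole argument
is in Appendices~\ref{app:conc} and~\ref{app:plays}. Its only probabilistic
tools are the inequalities of Jensen, Markov and Cauchy--Schwarz.
\item We show that an additive term is necessary (Theorem~\ref{th:lower}),
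and that a strict monotonicity condition removes it for large $T$
(Corollary~\ref{cor:exact}).
\end{itemize}

\section{Problem Studied}
The arms $1,\ldots,M$ are partitioned into $K$ known clusters, and $\cC_i$ is
the cluster containing $i$. Cluster $\cC$ has an unknown parameter
$\te\ust_{\cC}$ in a known set $\Theta\subset\bR^d$. Under parameter $\te$,
arm $i$ has mean $\mu_i(\te)$ and a positive density $f_i(\cdot,\te)$ with
respect to a fixed measure on its set $S_i\subset\bR$ of possible rewards.
In round $t$ a policy chooses an arm $u(t)$ from past observations. Given the
past and $u(t)=i$, the reward $y(t)$ has density
$f_i(\cdot,\te\ust_{\cC_i})$.

Write $\mu_i=\mu_i(\te\ust_{\cC_i})$, $\mu\ust=\max_i\mu_i$ and
$\Delta_i=\mu\ust-\mu_i$. Fix an optimal arm $i\ust$, with cluster $\cC\ust$.
The regret is $R(T)=\sum_{t=1}^T\Delta_{u(t)}$.

\subsection{Notation}
Let $N_i(t)$ count the plays of $i$ before round $t$, and let
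$N_{\cC}(t)=\sum_{i\in\cC}N_i(t)$. We write $KL_i(\te\|\te')$ for
$KL(f_i(\cdot,\te)\|f_i(\cdot,\te'))$, and put
\begin{align*}
\psi_i^{-1}(x)&:=\inf\{KL_i(\te\|\te'):\ \te,\te'\in\Theta,\
|\mu_i(\te)-\mu_i(\te')|\ge x\},\\
g_{i,\te}(r)&:=\log\frac{f_i(r,\te\ust_{\cC_i})}{f_i(r,\te)}.
\end{align*}
An empty infimum is $\infty$ and an empty maximum is $0$.

\subsection{Assumptions}
\begin{assumption}\label{as:kl}
There are constants $\ell b_{(j,i)}>0$, with $\ell b_{(i,i)}=1$, and $B\ge1$
such that for all arms $i,j$ of a common cluster and all $\te,\te'\in\Theta$,
\[
KL_j(\te\|\te')\ge \ell b_{(j,i)}KL_i(\te\|\te'),\qquad
KL_i(\te\|\te')\le B\,KL_i(\te'\|\te).
\]
\end{assumption}

\begin{assumption}\label{as:reg}
There are constants $\sigma,L_p>0$ such that for every arm $i$:
\begin{enumerate}
\item its reward $X$ satisfies
$\bE e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all
$\lambda\in\bR$;
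\item $g_{i,\te}$ is $L_p$-Lipschitz on $S_i$ for every $\te\in\Theta$.
\end{enumerate}
\end{assumption}

With $\Sigma_j:=\min_{i\in\cC_j}\ell b_{(i,j)}$, define
\[
z_{\cC}(T):=\max_{j\in\cC:\ \Delta_j>0}\
\frac{\kappa\log T}{\big(\Sigma_j\,\psi_j^{-1}(\Delta_j/2)\big)^2},
\]
where $\kappa$ is the tuning parameter of UCB-D and a zero denominator gives
the value $\infty$. The inequality printed in \citet[Theorem~6.1]{singh}
is\footnote{Their maximum is over $j\ne i\ust$. This is the same when the
optimal arm is unique, and can only be larger otherwise.}
\begin{equation}\label{eq:printed}
\bE R(T)\le\sum_{\cC}\Big(\max_{j\in\cC}\Delta_j\Big)z_{\cC}(T).
\end{equation}

\subsection{Comparing our Assumptions with \citet{singh}}
Three points in the original formulation need to be made precise.

\emph{Centering}: Their sub-Gaussian condition is printed without subtracting
$\mu_i$. That would force every mean to be zero, so we use the centered form.

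\emph{Diagonal Constants}: We make the value $\ell b_{(i,i)}=1$ explicit.
Otherwise their tuning condition~\eqref{eq:orig} below could be made vacuous
by shrinking all the $\ell b_{(j,i)}$.

\emph{The Constant $L_p$}: They define $L_p$ as a Lipschitz constant, in the
rewards, of
\[
\xi=\sup_{\te\in\Theta}\Big|\frac1n\sum_{i\in\cC}\sum_{s=1}^{n_i}
\big[g_{i,\te}(r_{i,s})-KL_i(\te\ust_{\cC}\|\te)\big]\Big|,
\qquad n=\sum_{i\in\cC}n_i .
\]
Their Lemma~B.1 displays this with the Euclidean norm and no dependence on
$n$. Their Lemma~B.3, however, obtains the tail
$\exp(-nx^2/(2L_p^2\sigma^2))$ from Kontorovich's theorem, which calls for
$n\xi$ to be $L_p$-Lipschitz in the $\ell_1$ norm. We adopt this
normalization throughout.\footnote{Without the factor $n$, their Lemma~B.3 is
false. For a fair coin, $\sigma=1/2$ and $\xi=\gamma|\bar r-1/2|$, where
$\bar r$ is the sample mean and $\gamma$ is a constant. This function is
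$\gamma/2$-Lipschitz on $\{0,1\}^n$, but the tail $\exp(-8nx^2/\gamma^2)$
contradicts the central limit theorem.} Under their other hypotheses, namely
that $g_{i,\te}(r)$ is $L_f$-Lipschitz in $\te$ and (as their proof requires)
that $\Theta$ is bounded, it is equivalent to Assumption~\ref{as:reg}.2; see
Lemma~\ref{lem:equiv}. We do not use those two hypotheses anywhere else.

\emph{Example 1: Gaussian Distributions.} With unit variance, $g_{i,\te}$ is
affine with slope $\mu_i-\mu_i(\te)$. Thus Assumption~\ref{as:reg} holds
whenever the means are bounded on $\Theta$.

\emph{Example 2: Finitely Supported Distributions.} If the outcomes are at
least $\delta$ apart and always have probability at least $p$, then
Assumption~\ref{as:reg} holds with $L_p=2\delta^{-1}\log(1/p)$.

\section{The UCB-D Algorithm}
UCB-D first plays every arm once. In each round $t>M$ it computes, for every
cluster,
\begin{align*}
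\hat\te_{\cC}(t)&\in\arg\max_{\te\in\Theta}
\sum_{s<t:\ u(s)\in\cC}\log f_{u(s)}(y(s),\te),\\
\cO_{\cC}(t)&:=\Big\{\te\in\Theta:\ \sum_{i\in\cC}\frac{N_i(t)}{N_{\cC}(t)}
KL_i(\hat\te_{\cC}(t)\|\te)\le d_{\cC}(t)\Big\},\qquad
d_{\cC}(t):=\sqrt{\frac{\kappa\log t}{N_{\cC}(t)}}.
\end{align*}
It then plays an arm that maximizes
$uc_i(t):=\sup\{\mu_i(\te):\te\in\cO_{\cC_i}(t)\}$. The algorithm presupposes
that the MLE exists; ties may be broken by any measurable rule.
\citet{singh} require, for an integer $m>3$,
\begin{equation}\label{eq:orig}
\kappa>\max_{\cC}\Big[2B^2L_p^2\sigma^2(|\cC|+m)
\max_{k,i\in\cC}\ell b_{(k,i)}^2\Big].
\end{equation}
We use only its consequence
\begin{equation}\label{eq:kappa}
\kappa\ge\kappa_0:=2B^2L_p^2\sigma^2\big(\max_{\cC}|\cC|+4\big).
\end{equation}

\section{Lower Bound on the Regret of UCB-D}
The right side of \eqref{eq:printed} vanishes at $T=1$, so it cannot account
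for the initial plays. The following result, proved in
Appendix~\ref{app:lower}, shows that taking $T$ large does not repair this.

\begin{theorem}\label{th:lower}
There is a two-armed Bernoulli instance with finite $\Theta$, satisfying all
the above hypotheses, on which \eqref{eq:printed} fails for every $\kappa>0$
and all sufficiently large $T$.
\end{theorem}

\section{Concentration Results for MLE Estimates}
We measure the error of the MLE by
\[
D_{\cC}(t):=\sum_{i\in\cC}N_i(t)\,KL_i(\te\ust_{\cC}\|\hat\te_{\cC}(t)).
\]

\begin{theorem}\label{th:conc}
Let Assumption~\ref{as:reg} hold. For every policy, cluster $\cC$, horizon
$T$, integer $n\ge1$ and real $a\ge0$,
\[
\bP\Big(\exists\,t\le T:\ N_{\cC}(t)=n,\ \
D_{\cC}(t)>L_p\sigma\sqrt{2n}\,\big(2\sqrt{|\cC|}+a\big)\Big)\le e^{-a^2/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:conc}. Only the total $n$ is fixed here.
Its division among the arms may depend on the observations in any way.

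\section{Regret Analysis}
In this section Assumptions~\ref{as:kl} and~\ref{as:reg} hold, and UCB-D is
run with any $\kappa\ge\kappa_0$. This includes every $\kappa$ that satisfies
\eqref{eq:orig}. Set
\[
A:=8\cdot10^5\ \text{ if }\kappa_0\le\kappa<4\kappa_0,\qquad
A:=2.2\ \text{ if }\kappa\ge4\kappa_0 .
\]
The next lemma is proved in Appendix~\ref{app:plays}.

\begin{lemma}\label{lem:plays}
In the first $T$ rounds, the expected number of plays of sub-optimal arms of
a cluster $\cC$ is at most $z_{\cC}(T)+|\cC|+A$.
\end{lemma}

\begin{theorem}\label{th:main}
For every $T\ge1$, the regret of UCB-D satisfies
\[
\bE R(T)\le\sum_{\cC}\Big(\max_{j\in\cC}\Delta_j\Big)
\left[\max_{j\in\cC:\ \Delta_j>0}
\frac{\kappa\log T}{\big(\Sigma_j\,\psi_j^{-1}(\Delta_j/2)\big)^2}
+|\cC|+A\right].
\]
\end{theorem}
\begin{proof}
Each play counted in Lemma~\ref{lem:plays} costs at most
$\max_{j\in\cC}\Delta_j$. Sum over the clusters.
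\end{proof}

The argument in \citet[Appendix~C]{singh} also ends with an additive term,
$\pi^2|\cC|/3$, which does not appear in their theorem. Our term $|\cC|+A$ is
smaller than this when $\kappa\ge4\kappa_0$. For smaller $\kappa$ our constant
is much larger, and we do not claim theirs. Their derivation of it omits both
the leading factor $2$ and the term $B_1/\sqrt n$ of their Theorem~5.1.

The additive term can often be absorbed, as we show in
Appendix~\ref{app:aux}.

\begin{corollary}\label{cor:exact}
If $\psi_j^{-1}$ is strictly increasing on $(0,\Delta_j)$ for every
sub-optimal arm $j$, then \eqref{eq:printed} holds as printed for all
sufficiently large $T$.
\end{corollary}

\section{Conclusions}
The regret bound for UCB-D follows from a one-dimensional estimate on
empirical distribution functions, in which the geometry of the parameter set
plays no part. We have not optimized $A$, and leave open its best value for
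$\kappa$ close to $\kappa_0$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{th:lower} (Lower Bound)}\label{app:lower}
Take $\Theta=\{1/4,3/4\}$ and two clusters with one arm each. Arm~1 is
Bernoulli$(\te)$ with true parameter $1/4$. Arm~2 is Bernoulli$(1/2)$ under
both parameters. The two divergences of arm~1 both equal $k=\frac12\log3$, so
Assumption~\ref{as:kl} holds with $B=1$. The other hypotheses hold because
$\Theta$ and the reward sets are finite. Put $\beta=\kappa/k^2$ and
$z(t)=\beta\log t$. The right side of \eqref{eq:printed} is $z(T)/4$, while
$R(T)=N_1(T+1)/4$.

If $t>2$ and $N_1(t)\le z(t)$, then the ball of arm~1 is all of $\Theta$, so
its index is $3/4$ and it is played. Let $\tau$ be the last round up to $T$ in
which arm~2 is played. If $\tau>\max(\beta,2)$, then
\[
N_1(T+1)=N_1(\tau)+T-\tau>z(\tau)+T-\tau\ge z(T),
\]
since $z'\le1$ on $[\beta,\infty)$. Otherwise $N_1(T+1)\ge T-\max(\beta,2)$,
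which exceeds $z(T)$ for large $T$. Hence, for large $T$, we have
$R(T)>z(T)/4$ on every sample path. \qed

\section{Proof of Theorem~\ref{th:conc} (Concentration of the MLE)}
\label{app:conc}
Fix $\cC$, put $c=|\cC|$, and let $F_i$ be the true distribution function of
arm $i$. After round $T$ let the policy cycle through the arms, so that $\cC$
is played infinitely often. Let $I_s$ and $X_s$ be the arm and the reward at
the $s$-th play in $\cC$. Given the history up to and including the choice of
$I_s$, the reward $X_s$ has distribution function $F_{I_s}$. We write $\bE_s$
for expectation given this history. Define
\[
H_{i,n}(x):=\sum_{s\le n:\ I_s=i}\big(\id\{X_s\le x\}-F_i(x)\big),\qquad
W_n:=\sum_{i\in\cC}\int_{\bR}|H_{i,n}(x)|\,dx .
\]

\begin{lemma}\label{lem:area}
If $N_{\cC}(t)=n$, then $D_{\cC}(t)\le L_pW_n$.
\end{lemma}
\begin{proof}
Fix $\te$. Extend $g=g_{i,\te}$ to the $L_p$-Lipschitz function
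$x\mapsto\inf_{r\in S_i}(g(r)+L_p|x-r|)$ on $\bR$. Then $|g'|\le L_p$ almost
everywhere, and
$g(r)-g(y)=\int g'(x)(\id\{y\le x\}-\id\{r\le x\})\,dx$. Integrate $r$
against $F_i$, which has a finite first moment:
\[
KL_i(\te\ust_{\cC}\|\te)-g_{i,\te}(y)
=\int g_{i,\te}'(x)\big(\id\{y\le x\}-F_i(x)\big)\,dx .
\]
Summing over the $n$ observations gives, for all $\te$ simultaneously,
\[
\sum_{i\in\cC}N_i(t)KL_i(\te\ust_{\cC}\|\te)-\sum_{s\le n}g_{I_s,\te}(X_s)
=\sum_{i\in\cC}\int g_{i,\te}'H_{i,n}\le L_pW_n .
\]
At $\te=\hat\te_{\cC}(t)$ we have $\sum_{s\le n}g_{I_s,\te}(X_s)\le0$, by the
definition of the MLE.
\end{proof}

\begin{lemma}\label{lem:facts}
Let $X$ have distribution function $F$ and satisfy
$\bE e^{\lambda(X-\bE X)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Then
\begin{enumerate}
\item[(a)] $\int\sqrt{F(1-F)}\le2\sigma$;
\item[(b)] $\bE e^{\lambda(h(X)-\bE h(X))}\le e^{\lambda^2\sigma^2}$ for
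every $1$-Lipschitz $h$ and every $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$.

(a) By shifting and scaling, assume $\bE X=0$ and $\sigma=1$. Since
$F(x)(1-F(x))=\bP(X\le x<X')$ and $2\sinh^2x=\cosh2x-1$,
\[
\int F(1-F)\cosh x\,dx=\tfrac12\bE|\sinh X-\sinh X'|
\le\tfrac12\sqrt{2\,\bE\sinh^2X}\le\tfrac12\sqrt{e^2-1}.
\]
As $\int dx/\cosh x=\pi$, Cauchy--Schwarz gives
$\big(\int\sqrt{F(1-F)}\big)^2\le\frac\pi2\sqrt{e^2-1}<4$.

(b) By Jensen's inequality and symmetry, the left side is at most
\[
\bE e^{\lambda(h(X)-h(X'))}=\bE\cosh\big(\lambda(h(X)-h(X'))\big)
\le\bE\cosh\big(\lambda(X-X')\big)\le e^{\lambda^2\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conc}]
Put $v_i=F_i(1-F_i)$ and $\alpha=\sqrt{n/(2c)}$, and consider the potential
\[
\Phi_s:=\sum_{i\in\cC}\int\sqrt{H_{i,s}(x)^2+\alpha^2v_i(x)}\,dx .
\]
Then $W_n\le\Phi_n$, and $\Phi_0\le2\sigma\alpha c$ by
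Lemma~\ref{lem:facts}(a).

At step $s$ only the summand $i=I_s$ changes. The increment of $H_{i,s}(x)$
has conditional mean $0$ and variance $v_i(x)$, so by Jensen's inequality
\[
\bE_s\sqrt{H_{i,s}^2+\alpha^2v_i}
\le\sqrt{H_{i,s-1}^2+\alpha^2v_i+v_i}
\le\sqrt{H_{i,s-1}^2+\alpha^2v_i}+\frac{\sqrt{v_i}}{2\alpha},
\]
where the last step is checked by squaring. Integrating in $x$ gives
$\bE_s\Phi_s\le\Phi_{s-1}+\sigma/\alpha$.

Moving $X_s$ from $y$ to $y'$ changes the integrand only between $y$ and
$y'$, and there by at most $1$. Thus $\Phi_s$ is a $1$-Lipschitz function of
$X_s$, and Lemma~\ref{lem:facts}(b) gives, for $\lambda\ge0$,
\[
\bE_se^{\lambda\Phi_s}\le
\exp\big(\lambda\Phi_{s-1}+\lambda\sigma/\alpha+\lambda^2\sigma^2\big).
\]
Iterating, and using $2\alpha c+n/\alpha=2\sqrt{2cn}$, we obtain
\[
\bE e^{\lambda W_n}\le
\exp\big(2\lambda\sigma\sqrt{2cn}+n\lambda^2\sigma^2\big).
\]
Markov's inequality with $\lambda=a/(\sigma\sqrt{2n})$ yields
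$\bP\big(W_n>\sigma\sqrt{2n}(2\sqrt c+a)\big)\le e^{-a^2/2}$. Now apply
Lemma~\ref{lem:area}.
\end{proof}

\section{Proof of Lemma~\ref{lem:plays}}\label{app:plays}
We may assume $M\ge2$, since otherwise no arm is sub-optimal.

\emph{Failures of a confidence ball.} Take any cluster $\cC$, with $c=|\cC|$,
and let $p_t=\bP(\te\ust_{\cC}\notin\cO_{\cC}(t))$ for $t>M$. On this event,
with $n=N_{\cC}(t)$, Assumption~\ref{as:kl} gives
$B\,D_{\cC}(t)>\sqrt{\kappa n\log t}$. By \eqref{eq:kappa} and
Theorem~\ref{th:conc}, summed over $1\le n\le t-1$,
\begin{equation}\label{eq:pt}
p_t\le(t-1)e^{-a^2/2}\quad\text{whenever $a\ge0$ and}\quad
(2\sqrt c+a)^2\le\frac{\kappa}{\kappa_0}(c+4)\log t .
\end{equation}
If $\log t\ge5$ we may take $a^2=\frac{21}5(\log t-5)$, because
Cauchy--Schwarz and $c\ge1$ give
\[
(2\sqrt c+a)^2\le\Big(\frac{4c}5+\frac{21}5\Big)\Big(5+\frac{5a^2}{21}\Big)
\le(c+4)\log t .
\]
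Hence $p_t\le e^{10.5}t^{-1.1}$, a bound that is trivial when $\log t<5$.
Therefore $\sum_tp_t\le10e^{10.5}<4\cdot10^5$.

If $\kappa\ge4\kappa_0$, take instead $a^2=16(\log t-1)$, for which
$(2\sqrt c+a)^2\le(c+4)(4+a^2/4)=4(c+4)\log t$. Then \eqref{eq:pt} gives
$\sum_tp_t\le\sum_{t\ge3}(t-1)(e/t)^8<1.1$. In both cases $\sum_tp_t\le A/2$.

\emph{Plays when the balls are correct.} For $j\in\cC$ and
$\te\in\cO_{\cC}(t)$, Assumption~\ref{as:kl} gives
$\Sigma_jKL_j(\hat\te_{\cC}(t)\|\te)\le d_{\cC}(t)$. By the definition of
$\psi_j^{-1}$,
\begin{equation}\label{eq:width}
d_{\cC}(t)<\Sigma_j\psi_j^{-1}(x)\quad\Longrightarrow\quad
|\mu_j(\te)-\mu_j(\hat\te_{\cC}(t))|<x\ \text{ for all }\te\in\cO_{\cC}(t).
\end{equation}
Suppose that the balls of $\cC$ and $\cC\ust$ contain their true parameters in
a round $M<t\le T$, and that $N_{\cC}(t)>z_{\cC}(T)$. For each sub-optimal
$j\in\cC$, \eqref{eq:width} then applies with $x=\Delta_j/2$, and
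\[
uc_j(t)\le\mu_j(\hat\te_{\cC}(t))+\Delta_j/2<\mu_j+\Delta_j
=\mu\ust\le uc_{i\ust}(t).
\]
So $j$ is not played.

Every sub-optimal play in $\cC$ is therefore an initial play, or occurs while
one of the two balls fails, or has $1\le N_{\cC}(t)\le z_{\cC}(T)$. There are
at most $|\cC|$ plays of the first kind, and at most $A$ of the second in
expectation. There are at most $z_{\cC}(T)$ of the third, because each
increases $N_{\cC}$. \qed

\section{Some Auxiliary Results}\label{app:aux}
We first check that Assumption~\ref{as:reg}.2 describes the same constant as
the definition of $L_p$ through $\xi$. We discard from $S_i$ the null set of
points outside the support of the reward distribution.

\begin{lemma}\label{lem:equiv}
Let $\Theta$ be bounded and let $g_{i,\te}(r)$ be $L_f$-Lipschitz in $\te$ for
all $i$ and $r$. Then Assumption~\ref{as:reg}.2 holds if and only if $n\xi$ is
$L_p$-Lipschitz in the $\ell_1$ norm for every cluster and every allocation
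$(n_i)$.
\end{lemma}
\begin{proof}
A supremum of $L_p$-Lipschitz functions is $L_p$-Lipschitz, which gives one
direction. For the other, allocate all plays to arm $i$ and write
$\Xi_n=n\xi$. Let $X=(X_1,X_2,\ldots)$ be independent rewards of this arm. The
strong law of large numbers, applied on arbitrarily fine finite nets of
$\Theta$, gives $\Xi_n(X)/n\to0$ almost surely.

Fix $g=g_{i,\te}$, points $x,y\in S_i$, and $U=(y-\epsilon,y+\epsilon)$. Obtain
$\tilde X$ from $X$ by replacing each $X_s\in U$ with $x$, and let $k_n$ be the
number of replacements among the first $n$ terms. Then
\[
\Big|\sum_{s\le n:\ X_s\in U}\big(g(x)-g(X_s)\big)\Big|
\le\Xi_n(X)+\Xi_n(\tilde X)\le2\,\Xi_n(X)+k_nL_p(|x-y|+\epsilon).
\]
Since $k_n/n\to\bP(X_1\in U)>0$, dividing by $k_n$ and passing to the limit
gives
\[
\big|g(x)-\bE[g(X_1)\mid X_1\in U]\big|\le L_p(|x-y|+\epsilon).
\]
Combine this with the case $x=y$ to get
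$|g(x)-g(y)|\le L_p(|x-y|+2\epsilon)$, and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Consider plays of a sub-optimal $j\in\cC$ in rounds $M<t\le T$. If
$|\mu_j(\hat\te_{\cC}(t))-\mu_j|\ge\Delta_j/4$, then
$D_{\cC}(t)\ge n\Sigma_j\psi_j^{-1}(\Delta_j/4)$ with $n=N_{\cC}(t)$. As
$\psi_j^{-1}(\Delta_j/4)>0$, Theorem~\ref{th:conc} makes this exponentially
unlikely in $n$. Each $n$ corresponds to at most one play, so the expected
number of such plays is bounded uniformly in $T$.

In the remaining rounds, if the ball of $\cC\ust$ is correct and
$d_{\cC}(t)<\Sigma_j\psi_j^{-1}(3\Delta_j/4)$, then \eqref{eq:width} gives
$uc_j(t)<\mu\ust\le uc_{i\ust}(t)$. Counting as in Appendix~\ref{app:plays},
we obtain Theorem~\ref{th:main} with $3\Delta_j/4$ in place of $\Delta_j/2$
and another additive term independent of $T$. If there is a sub-optimal arm,
the new coefficient of $\log T$ is strictly smaller than that in
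\eqref{eq:printed}, so the additive term is absorbed for large $T$. If there
is none, the regret is zero.
\end{proof}

\end{document}
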